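# Cloning symmetric convex penalties via the sorted ℓ₁-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized index tracking requires a choice of penalty. We show that, for prediction, the sorted ℓ₁ penalized estimator (SLOPE) can replace any convex penalty that is invariant under permutations and sign changes of the weights. We assume Gaussian noise, bounded asset volatilities and bounded gross exposure, but nothing about the dependence among the assets. With $K$ assets and $T$ observations, some fixed SLOPE sequence matches the mean squared prediction error of any such penalty up to a factor $1+\eta$. For fixed $\eta>0$, the remainder per observation has order $(\log K)^{2/5}T^{-4/5}+(\log K)/T$. If the noise covariance is known, a sequence selected from the data matches the best penalty in hindsight with a remainder of the same order. The selection uses a finite search that is not polynomial in time. When $K$ is at least of order $\sqrt T$ and $\log K=o(T^{1/3})$, both remainders are optimal in the worst case, including the logarithmic factor.

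*Keywords*: Index tracking; Regularization; SLOPE; Oracle inequality; Minimax rate

## 1. Introduction

An investor who replicates an equity index or a hedge fund regresses the benchmark returns on those of many strongly dependent assets. Least squares weights are unreliable in this setting, so a penalty is added (Brodie *et al.* 2009, DeMiguel *et al.* 2009). The convex candidates include LASSO, ridge, the elastic net, entropy penalties and caps on the largest positions. All of them treat the assets symmetrically, and which one works best depends on the unknown benchmark.

Kremer *et al.* (2022) brought SLOPE (Bogdan *et al.* 2015) to this problem. They bounded the number of distinct weights by the rank of the return matrix, related the order of the weights to residual correlations, and compared SLOPE empirically with other penalties. They used one shape for the sequence of tuning parameters and left other sequences for future work. Their comparison raises two questions. Can another symmetric convex penalty track substantially better than every SLOPE? And can the whole sequence, which has $K$ entries, be learned from one return history?

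Existing answers rely on special designs. Particular sequences are minimax for sparse regression under independent Gaussian designs or restricted eigenvalue conditions (Su and Candès 2016, Bellec *et al.* 2018). The closest work is by Hu and Lu (2019) and Celentano (2019). For independent Gaussian predictors and $K$ proportional to $T$, Hu and Lu show that SLOPE asymptotically realizes every odd, non-decreasing, 1-Lipschitz shrinkage rule. They also derive the best sequence when the distribution of the true coefficients is known. Celentano shows that symmetric convex penalties behave like separable ones in the sequence model and for uncorrelated Gaussian designs. Both analyses reduce the regression to a scalar denoising problem, which is not possible for a general return matrix. On the tuning side, Zhang and Bu (2021) give numerical methods for searching over sequences, and Bellec and Zhang (2021) give guarantees for choosing among finitely many estimators.

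We answer both questions for arbitrary return matrices, under Gaussian noise and bounds on volatility and gross exposure.

First, every symmetric convex penalty has a SLOPE clone: a non-random sequence whose fitted returns are close to those of the given penalty (theorem 2.2). It also has a separable clone (theorem 2.3). For fitted values, approximate separability therefore does not depend on the predictors being uncorrelated.

Second, when the noise covariance is known, one data-driven SLOPE portfolio competes with all symmetric convex penalties at once. This holds even if the competitor is chosen with knowledge of the benchmark and the realized noise (theorem 3.1).

Third, the leading remainder $(\log K)^{2/5}T^{-4/5}$ is sharp for long-only portfolios when $K\gtrsim\sqrt T$ and $\log K=o(T^{1/3})$. In the worst case, neither a fixed SLOPE sequence nor any other estimator can compete with the best symmetric convex penalty at a smaller order (theorem 4.1). For comparison, the minimax error of estimating the best long-only portfolio is at least of order $T^{-1/2}$ when $K\ge\sqrt T$ (Tsybakov 2003). Choosing the penalty thus costs much less than estimating the portfolio does in the worst case.

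Section 2 presents the model and the cloning results. Section 3 treats the selection of the sequence, section 4 gives the lower bounds, and section 5 concludes. The appendices contain the proofs.

## 2. Regularized index tracking models

Let $R$ be a fixed $T\times K$ matrix of asset returns, with $K\ge2$ and columns $R_j$. The benchmark returns are

$$Y=\mu+\nu,\qquad \nu\sim N(0,\Omega). \tag{1}$$

The mean $\mu\in\mathbb R^T$ is arbitrary and need not be replicable. We write $\|\cdot\|$ for the Euclidean norm and fix $\sigma,L>0$ such that

$$\Omega\preceq\sigma^2I,\qquad \max_j\|R_j\|\le L .$$

With $L=v\sqrt T$, the number $v$ bounds the root mean square return of each asset. The letter $C$ denotes absolute constants, which may change from line to line.

Let $S\subseteq\mathbb R^K$ be closed, convex, and invariant under permutations and sign changes of the coordinates. The feasible set is either $W=S$ or $W=S\cap\{w:\mathbf 1^\top w=1\}$, and is assumed non-empty. This covers unconstrained regression and budget-constrained portfolios with weights in $[-1,1]$. It also covers the simplex of long-only portfolios, for which $S$ is the unit ℓ₁-ball. We study

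$$\hat w_\rho(y)\in\arg\min_{w\in W}\ \tfrac12\|y-Rw\|^2+\rho(w). \tag{2}$$

### 2.1. *Symmetric convex penalties*

A *symmetric convex penalty* is a convex function $\rho:\mathbb R^K\to\mathbb R\cup\{\infty\}$, invariant under permutations and sign changes, for which (2) attains a finite minimum for every $y$. When $W$ is the simplex, only permutation invariance is required. Infinite values allow $\rho$ to encode constraints.

The fit $f_\rho(y)=R\hat w_\rho(y)$ is unique. If the weights are not, we fix a measurable choice. We measure accuracy by the mean squared prediction error

$$\mathrm{MSPE}(\rho)=\mathbb E\|f_\rho(Y)-\mu\|^2 .$$

Given a bound $c>0$ on the gross exposure $\|w\|_1$, put

$$\ell=\log(2K),\qquad m=\frac{cL}{\sigma},\qquad D=(m\ell)^{2/5}+\ell,\qquad \Delta=\sigma^2D. \tag{3}$$

For long-only portfolios $c=1$. The quantity $\Delta$ is the remainder in our results. Per observation it equals

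$$\frac{\Delta}{T}=\frac{\sigma^{8/5}(cv\ell)^{2/5}}{T^{4/5}}+\frac{\sigma^2\ell}{T}.$$

### 2.2. *Sorted ℓ₁ penalized estimator*

For a sequence $\lambda_1\ge\dots\ge\lambda_K\ge0$, the SLOPE penalty is

$$\rho_\lambda(w)=\sum_{i=1}^K\lambda_i|w|_{(i)},$$

where $|w|_{(1)}\ge\dots\ge|w|_{(K)}$ are the sorted absolute weights. We write $\hat w_\lambda$, $f_\lambda$ and $\mathrm{MSPE}(\lambda)$ for the corresponding quantities.

Let $Q(w)$ be the convex hull of the signed permutations of $w$. The portfolios in $Q(w)\cap W$ are those that are no more concentrated than $w$. We call $w\in W$ *undominated* at $y$ if it minimizes $\|y-Rx\|$ over $x\in Q(w)\cap W$. The set of undominated portfolios is denoted by $\mathcal U(y)$.

**Proposition 2.1** *Every solution of (2) with a symmetric convex penalty belongs to $\mathcal U(y)$. Every $w\in\mathcal U(y)$ solves (2) with a SLOPE penalty whose sequence satisfies*

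$$\lambda_1\le2\|R^\top(y-Rw)\|_\infty .$$

On the simplex, $w$ is undominated exactly when $w_i>w_j$ implies $R_i^\top(y-Rw)\ge R_j^\top(y-Rw)$. The ordering that underlies theorem 2.2 of Kremer *et al.* (2022) therefore characterizes SLOPE portfolios.

The proposition is a version of classical facts on majorization and subgradients of symmetric functions (see Marshall *et al.* 2011, Celentano 2019). By itself it says nothing about the risk of any fixed SLOPE estimator, because all $K$ entries of its sequence depend on $y$. Our first main result removes this dependence.

**Theorem 2.2** *In model (1), let $\rho$ be a symmetric convex penalty with $\mathbb E\|\hat w_\rho(Y)\|_1\le c$, and let $r=\mathrm{MSPE}(\rho)$. There is a non-random sequence $\lambda$ such that*

$$\mathbb E\|f_\lambda(Y)-f_\rho(Y)\|^2\le C\,\Delta^{5/6}(r+\Delta)^{1/6}. \tag{4}$$

*For this sequence and every $\eta\in(0,1]$,*

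$$\mathrm{MSPE}(\lambda)\le(1+\eta)\,\mathrm{MSPE}(\rho)+C\eta^{-7/5}\Delta. \tag{5}$$

The sequence may depend on $\rho$, $R$, $W$, $\mu$ and $\Omega$, but not on the realized noise. If $r/\Delta\to\infty$, the right side of (4) is $o(r)$. The two estimators then have asymptotically the same error vector, which is stronger than having the same risk.

*Remark 2.1* In the usual proportional scaling, $L$ and $\sigma$ are of order one, while $T$ and $c$ are of order $K$. Then $\Delta$ has order $(K\log K)^{2/5}$. This is negligible against risks of order $K$, whatever the correlations or the rank of $R$.

The proof has two steps. The relevant sequences can be covered by a net that is much smaller than their dimension suggests, so one member of the net nearly reproduces $f_\rho$ on an event whose probability is not too small. The difference of two fits is Lipschitz in $Y$, and Gaussian concentration extends the agreement to typical $Y$. Concentration of the error of a single convex estimator was developed by Chatterjee (2014) and Bellec and Tsybakov (2017).

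The same method gives separable clones.

**Theorem 2.3** *Under the assumptions of theorem 2.2, there is a non-random even convex function $\varphi$ such that (4) and (5) hold with the penalty $\sum_j\varphi(w_j)$ in place of $\rho_\lambda$, provided that $\ell$ in (3) is replaced by $\tilde\ell=\log(2K+m+r/\sigma^2)$.*

This applies in particular when $\rho$ is itself a SLOPE penalty. Up to the stated remainder, any gain in prediction from grouping is also available from a suitably chosen separable penalty.

## 3. Selecting the lambda sequence

Assume now that $\Omega$ is known, and fix $c>0$ and $\eta\in(0,1]$. Lemma A.3 provides a finite set $\mathcal S_\delta$ of sequences that depends only on $K$ and $\delta$. Take $\delta=\ell/D^2$ and $J=\lceil\log_2(16(1+m)/\eta)\rceil$, and form the grid

$$\mathcal G=\{2^j\sigma L\lambda:\ \lambda\in\mathcal S_\delta,\ j=0,\dots,J\}\cup\{\infty\}.$$

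The symbol $\infty$ stands for maximal shrinkage. It returns $w^0=\mathbf 1/K$ under the budget constraint and $w^0=0$ otherwise. With $s=\sqrt{1+\eta}$, the procedure has three steps.

1. Draw $\xi\sim N(0,\Omega)$ independently of $Y$. Set $Y^+=Y+\sqrt\eta\,\xi$ and $Y^-=Y-\xi/\sqrt\eta$.
2. Choose $\hat\lambda\in\mathcal G$ to minimize $\|Y^--f_{s\lambda}(Y^+)\|$.
3. Return $\hat w=\hat w_{\hat\lambda}(Y)$.

The splitting in step 1 is a known device (Nemirovski 2000, Leiner *et al.* 2025). It is used only to select the sequence, and the final portfolio is fitted to the original data.

**Theorem 3.1** *In model (1) with known $\Omega$, let $x>0$. With probability at least $1-e^{-x}$,*

$$\|R\hat w-\mu\|\le(1+\eta)\|Rw-\mu\|+\frac C\eta\sqrt{\Delta+\sigma^2x} \tag{6}$$

*simultaneously for all $w\in\mathcal U(Y)$ with $\|w\|_1\le c$.*

By proposition 2.1, the competitors include every portfolio with gross exposure at most $c$ that any symmetric convex penalty produces, however that penalty is selected. If $\|\hat w_\rho(Y)\|_1\le c$ almost surely, integrating the tail bound and applying Minkowski's inequality gives

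$$\big(\mathbb E\|R\hat w-\mu\|^2\big)^{1/2}\le(1+\eta)\,\mathrm{MSPE}(\rho)^{1/2}+C\sqrt\Delta/\eta. \tag{7}$$

On the simplex, (7) holds for every symmetric convex penalty.

The result carries over to future returns. In the model of the next corollary, the out-of-sample mean squared tracking error of $w$ is $\sigma^2+\mathcal E(w)^2$, where $\mathcal E(w)=\|\Sigma^{1/2}(w-w^*)\|$.

**Corollary 3.2** *Let the rows of $R$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is arbitrary with $\max_j\Sigma_{jj}=v^2>0$. Let $Y=Rw^*+\nu$, where $\nu\sim N(0,\sigma^2I)$ is independent of $R$ and $\sigma$ is known. Suppose that $w^*$ and all elements of $W$ have gross exposure at most $c$, and run the procedure with $L=\max_j\|R_j\|$. If $x>0$ and $\ell+x\le T$, then with probability at least $1-3e^{-x}$,*

$$\mathcal E(\hat w)\le(1+\eta)\inf_{w\in\mathcal U(Y)}\mathcal E(w)+\frac C\eta\left(\frac{\sigma^{8/5}(cv\ell)^{2/5}}{T^{4/5}}+\frac{(\sigma^2+c^2v^2)(\ell+x)}{T}\right)^{1/2}.$$

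*Remark 3.1* For fixed $\eta$, the procedure solves $\exp(O(D))$ convex programs. It determines the statistical cost of choosing a penalty, but it is not a polynomial-time algorithm.

## 4. Worst-case analysis

The remainder $\Delta$ cannot be reduced by more than a constant factor, even if $1+\eta$ is replaced by an arbitrarily large constant.

**Theorem 4.1** *For every $A\ge1$ there are $a_1,a_2>0$, depending only on $A$, with the following property. Let $W$ be the simplex, $c=1$ and $\Omega=\sigma^2I$, and suppose that*

$$a_1\ell^{3/2}\le m\le K,\qquad (m\ell)^{2/5}\le T. \tag{8}$$

*Then there are a matrix $R$ with column norms at most $L$ and a finite set $\Theta\subset W$ such that the following hold for the benchmarks $\mu=Rw^*$, $w^*\in\Theta$.*

*(i) For every $w^*\in\Theta$ there is a symmetric convex penalty $\rho$ with*

$$\inf_\lambda\mathrm{MSPE}(\lambda)\ge A\cdot\mathrm{MSPE}(\rho)+a_2\Delta .$$

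*(ii) For every estimator $\hat\mu$, possibly randomized, there is $w^*\in\Theta$ with*

$$\mathbb E\|\hat\mu-\mu\|^2\ge A\inf_\rho\mathrm{MSPE}(\rho)+a_2\Delta,$$

*where the infimum is over symmetric convex penalties.*

Part (i) matches (5), and part (ii) matches (7). For fixed $\sigma$ and $v$, condition (8) holds for all large $T$ if $K\ge v\sqrt T/\sigma$ and $\log K=o(T^{1/3})$. In this range the optimal remainder per observation has exact order $(\log K)^{2/5}T^{-4/5}$. We do not claim that the dependence on $\eta$ is optimal.

The construction uses blocks of identical assets whose sizes grow geometrically. A constraint on the concentration of the portfolio removes most of the noise from the block weights. SLOPE is locally linear in these weights as long as the blocks remain separate, so it can reduce the noise only at the price of a comparable bias.

## 5. Conclusion

Under Gaussian noise and bounds on volatility and gross exposure, the choice among symmetric convex penalties reduces to the choice of a SLOPE sequence, whatever the dependence among the assets. With known noise covariance, the sequence can be learned from the data. In the range (8), both steps have a worst-case cost of exact order $\Delta$.

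These results concern fitted returns and tracking error. They do not address recovery of the true groups, which requires conditions on the design (Bogdan *et al.* 2022), and they do not cover non-convex penalties such as SCAD or LOG. Whether (6) can be attained in polynomial time, or with unknown and heavy-tailed noise, remains open.

## Appendices

## Appendix 1. Auxiliary results

We use two published results.

*Gaussian concentration* (Boucheron *et al.* 2013, theorems 3.20 and 5.6). In model (1), let $F$ be 1-Lipschitz. Then $\operatorname{Var}F(Y)\le\sigma^2$, and for $t\ge0$ each of the events $\pm(F(Y)-\mathbb EF(Y))\ge\sigma t$ has probability at most $e^{-t^2/2}$.

*Entropy of convex functions* (Bronshtein 1976). For $0<\varepsilon\le1$, the convex 1-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be covered by at most $\exp(C\varepsilon^{-1/2})$ balls of radius $\varepsilon$ in the supremum norm.

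### A.1. *Stability of convex fits*

For convex $\rho$, a point $w\in W$ with $\rho(w)<\infty$ solves (2) if and only if

$$(y-Rw)^\top R(x-w)\le\rho(x)-\rho(w)\quad\text{for all }x\in W. \tag{A1}$$

Suppose that $w$ solves (2) for $(y,\rho)$ and $w'$ solves it for $(y',\rho')$, with both penalties finite at both points. Adding the two instances of (A1) gives

$$\|R(w-w')\|^2\le(y-y')^\top R(w-w')+(\rho'-\rho)(w)-(\rho'-\rho)(w'). \tag{A2}$$

The following properties are standard for proximal maps.

**Lemma A.1** *Let $\rho$ and $\rho'$ be symmetric convex penalties.*

*(a) The fit $f_\rho$ is unique, and both $f_\rho$ and $f_\rho-f_{\rho'}$ are 1-Lipschitz.*

*(b) Let $\lambda\neq0$ and $s\ge1$. Put $\theta=f_\lambda(\mu+\nu)-\mu$ and $\theta_s=f_{s\lambda}(\mu+s\nu)-\mu$. Then $\|\theta\|\le\|\theta_s\|\le s\|\theta\|$.*

*Proof* (a) For $d=f_\rho(y)-f_\rho(y')$, (A2) gives $\|d\|^2\le d^\top(y-y')$. Hence the fit is unique, $\|d\|\le\|y-y'\|$, and $\|2d-(y-y')\|\le\|y-y'\|$. The map $f_\rho-f_{\rho'}$ is thus half the difference of the 1-Lipschitz maps $2f_\rho-\mathrm{id}$ and $2f_{\rho'}-\mathrm{id}$.

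(b) Apply (A1) to each of the two solutions, with the other as $x$. Divide the inequality for $s\lambda$ by $s$ and add. This gives $(\theta_s/s-\theta)^\top(\theta_s-\theta)\le0$. By the Cauchy–Schwarz inequality,

$$(\|\theta_s\|/s-\|\theta\|)(\|\theta_s\|-\|\theta\|)\le0,$$

which is the claim. ∎

### A.2. *A small net of sequences*

**Lemma A.2** *Let $b\ge1$ and $\delta>0$. Consider the functions*

$$h(t)=e^{-t}\int_0^{e^t}\psi(x)\,dx,\qquad 0\le t\le b,$$

*where $\psi:(0,\infty)\to[0,1]$ is monotone. They can be partitioned into at most $\exp(C\sqrt{b/\delta})$ classes of diameter at most $\delta$ in the supremum norm.*

*Proof* Each $h$ is a running average of $\psi$, so it is monotone with values in $[0,1]$. If $\delta\ge1$, one class suffices. Otherwise, use $h'(t)=\psi(e^t)-h(t)$, which holds almost everywhere, to write

$$h(t)=\Big(h(0)+\int_0^t\psi(e^z)\,dz\Big)-\int_0^th(z)\,dz .$$

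Each of the two terms is convex or concave, 1-Lipschitz, and bounded by $2b$. If $g$ is either term, apply Bronshtein's bound to $x\mapsto\pm g(bx)/(2b)$ with $\varepsilon=\delta/(8b)$. Each term then lies within $\delta/4$ of one of $\exp(C\sqrt{b/\delta})$ functions. Taking differences covers the functions $h$ by balls of radius $\delta/2$, and this cover yields the partition. ∎

**Lemma A.3** *For every $\delta>0$ there is a set $\mathcal S_\delta$ of positive non-increasing sequences with $\log|\mathcal S_\delta|\le C\sqrt{\ell/\delta}$ and the following property. If $V>0$, $w\in\mathcal U(y)$ and $2\|R^\top(y-Rw)\|_\infty\le V$, then*

$$\min_{\lambda\in V\mathcal S_\delta}\|f_\lambda(y)-Rw\|^2\le V\delta\|w\|_1 .$$

*Proof* To a sequence with $\lambda_1\le1$, associate $\psi(x)=\lambda_{\lceil x\rceil}$ for $x\le K$ and $\psi(x)=0$ for $x>K$. Then $h(\log j)=\Lambda_j/j$, where $\Lambda_j=\lambda_1+\dots+\lambda_j$.

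Apply lemma A.2 with $b=\ell$ and diameter $\delta/2$. From each class that contains such a sequence, choose one and add $\delta/2$ to all its entries. This defines $\mathcal S_\delta$. For every $\lambda$ with $\lambda_1\le1$, some $\lambda'\in\mathcal S_\delta$ satisfies $0\le\Lambda'_j-\Lambda_j\le\delta j$ for all $j$.

With $|x|_{(K+1)}=0$, summation by parts gives

$$\rho_\lambda(x)=\sum_j\Lambda_j\big(|x|_{(j)}-|x|_{(j+1)}\big).$$

Hence $0\le\rho_{\lambda'}(x)-\rho_\lambda(x)\le\delta\|x\|_1$ for all $x$. By proposition 2.1, $w$ solves (2) for some $\rho_{V\lambda}$ with $\lambda_1\le1$. Now apply (A2) with $y'=y$ and $\rho'=\rho_{V\lambda'}$. ∎

### A.3. *From a random to a fixed penalty*

**Lemma A.4** *Let $\rho,\rho_1,\dots,\rho_M$ be symmetric convex penalties. Suppose that $\min_k\|f_{\rho_k}(Y)-f_\rho(Y)\|^2\le q$ with probability at least $1/2$. Then for some non-random $k$,*

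$$\mathbb E\|f_{\rho_k}(Y)-f_\rho(Y)\|^2\le2q+\sigma^2\big(1+4\log(2M)\big).$$

*Proof* For some $k$, the function $F=\|f_{\rho_k}-f_\rho\|$ satisfies $\mathbb P(F(Y)\le\sqrt q)\ge1/(2M)$. It is 1-Lipschitz by lemma A.1. The lower tail bound therefore forces

$$\mathbb EF(Y)\le\sqrt q+\sigma\sqrt{2\log(2M)} .$$

The claim follows from $\mathbb EF(Y)^2\le(\mathbb EF(Y))^2+\sigma^2$. ∎

## Appendix 2. Proof of theorems

### A.4. *Proof of proposition 2.1*

Convexity and invariance give $\rho(x)\le\rho(w)$ for $x\in Q(w)\cap W$. On the simplex this set is the convex hull of the unsigned permutations of $w$, so permutation invariance suffices there. Every solution of (2) is therefore undominated.

Now let $w\in\mathcal U(y)$ and $u=R^\top(y-Rw)$. By first-order optimality, $w$ maximizes $u^\top x$ over $Q(w)\cap W$. Since $Q(w)\subseteq S$, this set is either the polytope $Q(w)$ or its intersection with the budget hyperplane. Linear programming duality gives a number $a$, with $a=0$ in the first case, such that $w$ maximizes $g^\top x$ over $Q(w)$ for $g=u-a\mathbf 1$. By the rearrangement inequality,

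$$g^\top w=\sum_i|g|_{(i)}|w|_{(i)} . \tag{A3}$$

In particular $g_iw_i\ge0$ for all $i$, and $|w_i|>|w_j|$ implies $|g_i|\ge|g_j|$.

Under the budget constraint, $a>\max_iu_i$ is impossible, because it would force $w\le0$. If $a<\min_iu_i$, then $w\ge0$, and raising $a$ to $\min_iu_i$ lowers both sides of (A3) by the same amount. We may therefore assume in all cases that $\|g\|_\infty\le2\|u\|_\infty$.

Set $\lambda_i=|g|_{(i)}$. Then $g^\top x\le\rho_\lambda(x)$ for all $x$, with equality at $w$. For $x\in W$,

$$u^\top(x-w)=g^\top(x-w)\le\rho_\lambda(x)-\rho_\lambda(w).$$

This is (A1). ∎

### A.5. *Proof of theorem 2.2*

Write $u=R^\top(Y-f_\rho(Y))=R^\top\nu+R^\top(\mu-f_\rho(Y))$. The Gaussian maximal inequality gives $\mathbb E\|u\|_\infty\le L(\sigma\sqrt{2\ell}+\sqrt r)$. Put

$$V=8L(\sigma\sqrt{2\ell}+\sqrt r),\qquad B=cV/\sigma^2 .$$

By Markov's inequality, the event

$$2\|u\|_\infty\le V,\qquad\|\hat w_\rho(Y)\|_1\le4c \tag{A4}$$

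has probability at least $1/2$. On this event, lemma A.3 gives a $\lambda\in V\mathcal S_\delta$ with $\|f_\lambda(Y)-f_\rho(Y)\|^2\le4cV\delta$. By lemma A.4, some non-random $\lambda\in V\mathcal S_\delta$ satisfies

$$\mathbb E\|f_\lambda(Y)-f_\rho(Y)\|^2\le C\sigma^2\big(B\delta+\sqrt{\ell/\delta}+1\big).$$

Choose $\delta=(\sqrt\ell/B)^{2/3}$, so that the first two terms both equal $(B\ell)^{1/3}$. Since $m\ell\le D^{5/2}$ and $1\le\ell\le D$,

$$B\ell=8m\ell\big(\sqrt{2\ell}+\sqrt r/\sigma\big)\le CD^{5/2}(D+r/\sigma^2)^{1/2}.$$

This proves (4).

The triangle inequality in $L^2$ now gives $\mathrm{MSPE}(\lambda)\le r+C\Delta^{5/12}(r+\Delta)^{7/12}$. By Young's inequality, the last term is at most $\eta(r+\Delta)+C\eta^{-7/5}\Delta$. This proves (5). ∎

### A.6. *Proof of theorem 2.3*

Keep $V$ and $B$ as above. On the event (A4), let $w=\hat w_\rho(Y)$ and take $g$ as in (A3), with $\|g\|_\infty\le V$. Define

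$$\psi(x)=\max\big(\{0\}\cup\{|g_i|:|w_i|\le x\}\big)\quad\text{for }0\le x\le4c,$$

and $\psi(x)=V$ for $x>4c$. The function $\phi(x)=\int_0^{|x|}\psi$ is even and convex. The sign and order properties stated after (A3) give $g_i\in\partial\phi(w_i)$. By (A1), $w$ solves (2) with the penalty $\sum_j\phi(w_j)$.

Let $0<\delta\le1$, $x_0=c\delta/K$ and $b=\log(4K/\delta)$. Lemma A.2 applies to the functions $t\mapsto\phi(x_0e^t)/(Vx_0e^t)$ on $[0,b]$. From each class that contains a function of this form, choose one representative $\phi^\circ$.

If $\phi$ is in the class of $\phi^\circ$, then $|\phi(x)-\phi^\circ(x)|\le V\delta|x|$ for $x_0\le|x|\le4c$. The bound persists for $|x|>4c$, where the difference is constant. For $|x|<x_0$, the difference is at most $Vx_0$ in absolute value. Thus $\varphi(x)=\phi^\circ(x)+V\delta|x|$ satisfies

$$-Vx_0\le\varphi(x)-\phi(x)\le2V\delta|x|+Vx_0\quad\text{for all }x.$$

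By (A2), the fit with penalty $\sum_j\varphi(w_j)$ is within squared distance $8cV\delta+2KVx_0=10cV\delta$ of $f_\rho(Y)$. Lemma A.4 gives a non-random $\varphi$ whose expected squared distance is at most $C\sigma^2(B\delta+\sqrt{b/\delta}+1)$.

Take $\delta=\min\{1,(\tilde\ell^{1/2}/B)^{2/3}\}$. Then $b\le C\tilde\ell$, and the bound is at most $C\sigma^2\big((B\tilde\ell)^{1/3}+\tilde\ell^{1/2}\big)$. The proof ends as in A.5, with $\tilde\ell$ in place of $\ell$. ∎

### A.7. *Proof of theorem 3.1*

Let $M=|\mathcal G|$ and $t^2=2(x+\log(5M+2K))$. We have $\log|\mathcal S_\delta|\le CD$ and $\log(J+2)\le C(D+1/\eta)$. Hence

$$1\le t\le C\sqrt{(D+x)/\eta}. \tag{A5}$$

For $\lambda\in\mathcal G$, put $d_\lambda=\|f_\lambda(Y)-\mu\|$ and $d^+_\lambda=\|f_{s\lambda}(Y^+)-\mu\|$. The vectors $Y^+$ and $Y^-$ are jointly Gaussian and uncorrelated, hence independent. Their covariances are $s^2\Omega$ and $s^2\Omega/\eta$. Lemma A.1(b) gives

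$$\mathbb Ed_\lambda\le\mathbb Ed_\lambda^+\le s\,\mathbb Ed_\lambda . \tag{A6}$$

This also holds for $\lambda=\infty$, whose fit is constant.

Let $\lambda^\circ$ minimize $d^+_\lambda$ over $\mathcal G$, and put $z_\lambda=f_{s\lambda}(Y^+)-f_{s\lambda^\circ}(Y^+)$. With probability at least $1-(5M+2K)e^{-t^2/2}=1-e^{-x}$, the following hold for all $\lambda\in\mathcal G$:

$$|d_\lambda-\mathbb Ed_\lambda|\le\sigma t,\qquad|d^+_\lambda-\mathbb Ed^+_\lambda|\le s\sigma t,$$

$$(Y^--\mu)^\top z_\lambda\le\frac{s\sigma t}{\sqrt\eta}\|z_\lambda\|,\qquad\|R^\top\nu\|_\infty\le L\sigma t .$$

The first two follow from Gaussian concentration. The last two are Gaussian tail bounds, the third being applied conditionally on $Y^+$. We work on this event.

*Selection.* The definition of $\hat\lambda$ gives

$$(d^+_{\hat\lambda})^2-(d^+_{\lambda^\circ})^2\le2(Y^--\mu)^\top z_{\hat\lambda}\le\frac{2s\sigma t}{\sqrt\eta}\big(d^+_{\hat\lambda}+d^+_{\lambda^\circ}\big).$$

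So $d^+_{\hat\lambda}\le d^+_\lambda+2s\sigma t/\sqrt\eta$ for all $\lambda\in\mathcal G$. By (A6), every $\lambda\in\mathcal G$ also satisfies $d_\lambda\le d^+_\lambda+(1+s)\sigma t$ and $d_\lambda^+\le sd_\lambda+2s\sigma t$. Since $s\le\sqrt2$, these inequalities combine to

$$d_{\hat\lambda}\le s\min_{\lambda\in\mathcal G}d_\lambda+9\sigma t/\sqrt\eta . \tag{A7}$$

*Approximation.* Let $w\in\mathcal U(Y)$ with $\|w\|_1\le c$, and put $d=\|Rw-\mu\|$. Then $\|R^\top(Y-Rw)\|_\infty\le L(\sigma t+d)$. We claim that some $\lambda\in\mathcal G$ satisfies

$$\|f_\lambda(Y)-Rw\|\le\frac\eta4(\sigma t+d)+\frac{4\sigma\sqrt D}{\eta}. \tag{A8}$$

Suppose first that $2(\sigma t+d)\le2^J\sigma$. Since $t\ge1$, some scale $V=2^j\sigma L$ of the grid lies between $2L(\sigma t+d)$ and $4L(\sigma t+d)$. Also $m\delta=m\ell/D^2\le\sqrt D$. Lemma A.3 gives $\lambda\in\mathcal G$ with

$$\|f_\lambda(Y)-Rw\|^2\le cV\delta\le4\sigma\sqrt D\,(\sigma t+d).$$

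The inequality between the arithmetic and geometric means yields (A8).

Otherwise $\sigma t+d>8cL/\eta$, and we take $\lambda=\infty$. By symmetry and convexity, $w^0\in W$ and $\|w^0\|_1\le\|w\|_1$. Hence $\|Rw^0-Rw\|\le2cL$, and (A8) holds again.

Finally, combine (A5), (A7) and (A8), using $s(1+\eta/4)\le1+\eta$. This gives (6). ∎

### A.8. *Proof of corollary 3.2*

We use the matrix deviation inequality (Vershynin 2018, section 9.1). Let $Z$ be a $T\times K$ standard Gaussian matrix, $\zeta\sim N(0,I_K)$, and $U$ a bounded set with $U=-U$. With probability at least $1-2e^{-x}$,

$$\sup_{u\in U}\big|\|Zu\|-\sqrt T\|u\|\big|\le C\Big(\mathbb E\sup_{u\in U}\zeta^\top u+\sqrt x\sup_{u\in U}\|u\|\Big).$$

Taking $U=\{\Sigma^{1/2}z:\|z\|_1\le2c\}$ gives

$$\big|\|Rz\|/\sqrt T-\|\Sigma^{1/2}z\|\big|\le Ccv\sqrt{(\ell+x)/T}\quad\text{whenever }\|z\|_1\le2c .$$

Applied to multiples of the coordinate vectors, this shows that $L\le Cv\sqrt T$. Now apply theorem 3.1 conditionally on $R$, divide (6) by $\sqrt T$, and use the last display for $z=\hat w-w^*$ and $z=w-w^*$. ∎

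### A.9. *Proof of theorem 4.1*

*The return matrix.* Set

$$\kappa=78A,\qquad N=\lfloor\varepsilon(m\ell)^{2/5}\rfloor,\qquad\gamma=\frac{\ell}{10N},\qquad h=\frac{L}{\sqrt{N(1+\kappa^2)}},$$

where $\varepsilon\le1/2$ is a small constant depending only on $A$. By (8), $(m\ell)^{2/5}\ge a_1^{2/5}\ell$. Once $\varepsilon$ is fixed, we can therefore choose $a_1$ so that $N\ge\max(\kappa^2,\ell)$. Then $\gamma\le1/10$, $N+1\le T$ and $D\le(1+2/\varepsilon)N$.

Define block sizes by $n_1=1$ and $n_{g+1}=\lceil(1+\gamma)n_g\rceil$ for $g\le N$. Induction gives $n_g\le g(1+\gamma)^{g-1}$. Since $m\le K$,

$$\sum_{g=1}^{N+1}n_g\le(N+1)^2e^{\gamma N}\le4\varepsilon^2(K\ell)^{4/5}(2K)^{1/10}\le K$$

for small $\varepsilon$. Enlarge $n_{N+1}$ so that the sizes sum to $K$.

Let $e_0,\dots,e_N$ be orthonormal in $\mathbb R^T$. For $1\le j\le N$, put $b_j=e_j+\kappa e_0/\sqrt N$, so that $\|b_j\|^2\le2$. Give each asset in block $g$ the return vector $h\sum_{j=g}^Nb_j$, with the empty sum equal to zero. All columns have norm at most $L$, and

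$$Rw=h\sum_{j=1}^NP_j(w)\,b_j,$$

where $P_j(w)$ is the total weight of the first $j$ blocks.

*The benchmarks.* For $w\in W$ and $0\le j\le N+1$, define

$$t_j(w)=\frac h\sigma\Big(P_j(w)-\frac j{N+1}\Big),$$

so that $t_0=t_{N+1}=0$. Call block $g$ *regular* for $w$ if $|t_{g-1}(w)|\le2$ and $|t_g(w)|\le2$.

We require $\varepsilon^{5/2}\le1/(320\sqrt{1+\kappa^2})$, which gives $4\sigma/h\le\gamma/(4(N+1))$. The total weight of a regular block then lies between $(1-\gamma/4)/(N+1)$ and $(1+\gamma/4)/(N+1)$. Since $n_{g+1}\ge(1+\gamma)n_g$ and $(1+\gamma)(1-\gamma/4)>1+\gamma/4$, we obtain:

(∗) The average weights of the regular blocks are positive and strictly decreasing in the block index.

Let $\Theta$ consist of the $2^N$ vectors that are constant on blocks, sum to one, and have $(t_1,\dots,t_N)\in\{-1,1\}^N$. By the same bounds, their block weights are positive and strictly decreasing. For $w\in W$, $w^*\in\Theta$ and $1\le j\le N$,

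$$e_j^\top R(w-w^*)=\sigma\big(t_j(w)-t_j(w^*)\big). \tag{A9}$$

*A penalty with small risk.* Fix $w^*\in\Theta$. Let $\rho$ be zero on the convex hull of the permutations of $w^*$ and infinite elsewhere. Every $w$ in this hull has $P_j(w)\le P_j(w^*)$, because the first $j$ blocks carry the largest entries of $w^*$. Hence $\theta=f_\rho(Y)-\mu$ is a combination of the $b_j$ with non-positive coefficients. Moreover, (A1) with $x=w^*$ gives $\|\theta\|^2\le\nu^\top\theta$.

Write $\nu_j=e_j^\top\nu$, and define $z=\sum_{j=0}^Nz_je_j$ by

$$z_0=\sigma\sqrt{N/\kappa},\qquad z_j=\max(\nu_j,-\sigma\sqrt\kappa)\quad(j\ge1).$$

Then $z^\top b_j=z_j+\sigma\sqrt\kappa\ge0$, so $z^\top\theta\le0$ and $\|\theta\|^2\le(\nu-z)^\top\theta$. It follows that $\|\theta\|^2\le\sum_{j=0}^N(\nu_j-z_j)^2$. A standard normal variable $\zeta$ satisfies $\mathbb E(\zeta-\sqrt\kappa)_+^2\le e^{-\kappa/2}\le1/\kappa$. Therefore

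$$\mathrm{MSPE}(\rho)\le\sigma^2\Big(1+\frac{2N}\kappa\Big)\le\frac{3N\sigma^2}{\kappa}=\frac{N\sigma^2}{26A}. \tag{A10}$$

*Every SLOPE has large risk.* Fix $\lambda$ and write $f=f_\lambda$. For a given $y$, choose a solution $w$ that is constant on blocks. One exists, because averaging within blocks preserves the fit and does not increase the penalty.

Let $n$ be the number of indices $j$ with $|t_j(w)|>2$. By (A9), $n\le\|f(y)-\mu\|^2/\sigma^2$. At most $2n$ blocks are irregular. By (∗), each of them shares its weight per asset with at most one regular block. So all but at most $4n$ blocks have a positive weight per asset that no other block shares. For at least $N-8n$ indices $j\in\{1,\dots,N\}$, both blocks $j$ and $j+1$ are of this kind.

For such a $j$, let $p$ equal $1/n_j$ on block $j$, $-1/n_{j+1}$ on block $j+1$, and zero elsewhere. Then $Rp=hb_j$. For small $|\tau|$, the portfolio $w+\tau p$ has the same order, ties and zeros as $w$. The subdifferential of $\rho_\lambda$ and the normal cone of the simplex are therefore the same at both points. The residual is also unchanged if $y$ is replaced by $y+\tau hb_j$. The optimality conditions thus give

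$$f(y+\tau hb_j)=f(y)+\tau hb_j .$$

By (A2), $f$ is Lipschitz and monotone. Its Jacobian exists almost everywhere and has a non-negative quadratic form. The last display shows that the Jacobian acts as the identity on a subspace of dimension at least $N-8n$. Consequently,

$$\operatorname{div}f(y)\ge N-8\|f(y)-\mu\|^2/\sigma^2\quad\text{for almost every }y.$$

The vector $f(Y)-\mu$ lies in the $N$-dimensional span of the $b_j$. Gaussian integration by parts (Stein 1981) and the Cauchy–Schwarz inequality give

$$\sigma^2\,\mathbb E\operatorname{div}f(Y)=\mathbb E\,\nu^\top(f(Y)-\mu)\le\sigma\sqrt{N\cdot\mathrm{MSPE}(\lambda)} .$$

Thus $q=\mathrm{MSPE}(\lambda)/(N\sigma^2)$ satisfies $1-8q\le\sqrt q$, which forces

$$\mathrm{MSPE}(\lambda)\ge N\sigma^2/13. \tag{A11}$$

*Every estimator has large risk.* Draw $w^*$ uniformly from $\Theta$. Changing the sign of $t_j(w^*)$ moves $\mu$ by a vector of length $2\sigma\|b_j\|\le2\sqrt2\,\sigma$. Even when the other signs are known, any guess of this sign is wrong with probability at least $\Phi(-\sqrt2)>1/13$, where $\Phi$ is the standard normal distribution function.

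Guess the sign by choosing whichever of the two possible values of $e_j^\top\mu$ is nearer to $e_j^\top\hat\mu$. By (A9), a wrong guess implies a squared error of at least $\sigma^2$ in that coordinate. Summing over $j$ gives

$$\max_{w^*\in\Theta}\mathbb E\|\hat\mu-\mu\|^2\ge N\sigma^2/13 . \tag{A12}$$

By (A10), the lower bounds (A11) and (A12) exceed $A\cdot\mathrm{MSPE}(\rho)$ by at least $N\sigma^2/26$. Since $D\le(1+2/\varepsilon)N$, both parts of the theorem follow with $a_2=1/(26(1+2/\varepsilon))$. ∎
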